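# Why Streaming PCA Cannot Avoid the Logarithm: An Isotropic Exposure Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming PCA seeks the top eigenvector of a stream in $\mathbb R^d$ without storing the covariance matrix. Known algorithms with near-linear memory pay a factor of at least $\log d$ in the spectral ratio $R=\lambda_1/\lambda_2$, the number of passes, or the number of samples. We prove that a cost of this kind is unavoidable. Any $p$-pass algorithm with constant overlap needs $d^2R^{-O(Rp)}$ bits. A constant ratio therefore forces quadratic memory in one pass, and near-linear memory forces $R=\Omega(\log d/\log\log d)$. At constant ratio and with $d^{2-\varepsilon+o(1)}$ bits, the optimal number of passes is $\Theta(\varepsilon\log d)$. For independent samples with spike strength $\theta$ and the same memory, the one-pass sample threshold lies between $1/4$ and $1$ times $\varepsilon d\log d/\theta^2$. The proof parallels the isotropic-exposure view of forgetting. Memory supplies a matrix with a limited trace, the hidden eigenvector is exposed to that matrix almost isotropically, and the anisotropic excess is controlled by what the algorithm already knows.

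## 1 Introduction

Streaming principal component analysis reads $x_1,\ldots,x_n\in\mathbb R^d$ and estimates the top eigenvector $v_1$ of $A=\sum_i x_ix_i^\top$. The quality of a unit vector $\hat v$ is its overlap $\langle\hat v,v_1\rangle^2$. Price and Xun [2] asked how large the spectral ratio $R=\lambda_1/\lambda_2$ must be for $\widetilde O(d)$ bits to suffice in an arbitrary order. They showed that a variant of Oja's rule works at $R=O(\log n\log d)$, and Kacham and Woodruff [3] brought this to $O(\log^2d)$. The same logarithm appears for independent samples. Memory-limited methods use order $d\log d$ samples [4, 5], while offline PCA uses order $d$ [7].

Existing lower bounds cover mergeable summaries [2], very high accuracy [2, 3], particular update rules [3, 6], or matrix–vector queries [8]. They leave open whether one pass and $\widetilde O(d)$ bits can achieve overlap $0.9$ when $R$ is a large constant.

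Counting bits cannot decide this question, because such a memory is large enough to hold the answer. We describe our argument in terms borrowed from the analysis of zeroth-order forgetting by Shu, Mu and Dai [1]. They write the damage caused by a random direction as $\operatorname{tr}(HM)$, where $H$ is a curvature and $M$ is the direction's second moment, called its exposure. When only the trace of $H$ is constrained, isotropic exposure is minimax and leaves just the floor $\operatorname{tr}(H)/d$. Here the streaming algorithm chooses $H$, its memory limits the trace, and the exposed direction is the hidden eigenvector. The damage is the Fisher information that reaches the memory.

The contributions are fourfold. First, we extend the isotropic benchmark to an adversary with partial knowledge of the direction. Second, we rule out subquadratic memory at constant ratio and show that the ratio needed for near-linear memory is $\log^{\Theta(1)}d$. Third, we prove that the $d\log d$ sample cost applies to every algorithm with $d^{2-\Omega(1)}$ bits. Fourth, we match the constant-ratio pass bound and the one-pass sample bound up to constant factors. Appendix A positions these results, and Appendix B contains all proofs.

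## 2 Streaming Estimation as Score Accumulation

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\xi\|_{L^2}^2=\mathbb E\|\xi\|^2$, and $\log$ is natural. Gradients in the unit vector $v$ are spherical. We write $\Pi=I-vv^\top$, and $P_Y$ projects onto the column span of $Y$.

### 2.1 From a Streaming Algorithm to a Transcript

A *$p$-pass, $s$-bit algorithm* reads the stream $p$ times and keeps a state in $\{0,1\}^s$, where $s\ge1$. Each update is an arbitrary measurable function of the state, the current vector, the time, and a free random tape. The output is a unit vector $\hat v$ determined by the final state and the tape. Our lower bounds concern expectations over random inputs, so we may fix the tape.

Both hard instances have the following form.

**Assumption 2.1 (Noisy blocks).** The vector $v$ is uniform on the unit sphere. Given $v$, the matrices $Y_1,\ldots,Y_k\in\mathbb R^{d\times m}$ are independent and identically distributed. The stream lists the columns of $X_j=Y_j+W_j$ for $j=1,\ldots,k$, where the $W_j$ are standard Gaussian matrices independent of each other and of everything else.

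Record the state at the end of each block in each pass. This gives $N=kp$ messages, and $T_\ell$ denotes the first $\ell$ of them. Each message depends on one block and the earlier messages. Hence there are sets $\mathcal A_{j,\tau}$ such that
$$
\{T_\ell=\tau\}=\bigcap_{j=1}^k\{X_j\in\mathcal A_{j,\tau}\},
$$
and the $j$th set changes only when block $j$ is read. Define
$$
f_{j,\tau}(y)=\mathbb P(y+W_j\in\mathcal A_{j,\tau}),\qquad h_{j,\tau}(v)=\mathbb E[f_{j,\tau}(Y_j)\mid v].
$$
Then
$$
\mathbb P(T_\ell=\tau\mid v)=\prod_j h_{j,\tau}(v).\tag{1}
$$
Transcripts with a Lebesgue-null factor have probability zero and are discarded. For the others, $f_{j,\tau}$ is positive and smooth. In both instances below, so is $h_{j,\tau}$.

### 2.2 The Score as the Measure of Progress

Let $j$ be the block read at step $\ell$. Separate its score from that of the other blocks:
$$
\psi_\ell=\nabla\log h_{j,T_\ell}(v),\qquad S_\ell=\sum_{i\ne j}\nabla\log h_{i,T_\ell}(v),\qquad J_\ell=\mathbb E\|\psi_\ell+S_\ell\|^2.\tag{2}
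$$
Thus $J_\ell$ is the average Fisher information of the transcript. The vector $S_\ell$ is a sum of distinct terms among $\psi_1,\ldots,\psi_{\ell-1}$.

The joint law of $(v,Y_j,W_j)$ on the event $\{T_\ell=\tau\}$ is
$$
\mathbb P(dv,dY_j)\,\mathbb P(dW_j)\,\mathbf 1\{Y_j+W_j\in\mathcal A_{j,\tau}\}\prod_{i\ne j}h_{i,\tau}(v).\tag{3}
$$
In particular, the law of $v$ given $(Y_j,T_\ell)$ is its law given $Y_j$, tilted by a function whose logarithmic gradient is $S_\ell$. The remaining task is to bound $\psi_\ell$ in terms of $s$ and $S_\ell$.

## 3 Calibrating Memory and Exposure

### 3.1 From Bits to a Trace Budget

In both instances, $\psi_\ell$ is a conditional mean of a matrix applied to $v$. The first lemma controls that matrix.

**Lemma 3.1 (Trace Budget).** *Let $j$ be the block read at step $\ell$. Put $Y=Y_j$, $W=W_j$ and $U=\nabla\log f_{j,T_\ell}(Y)$. Suppose that $L$ satisfies*
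$$
\mathbb E\Big[(1+\|Y\|^2)\,\|W\|_F^2\,\mathbf 1\{\max(\|Y\|,\|W\|)>L\}\Big]\le1.\tag{4}
$$
*Then $UY^\top=K+K'$, where $K$ and $K'$ are functions of $(Y,T_\ell)$ with*
$$
\|K\|\le L^2,\qquad \mathbb E\|K\|_F^2\le5L^2\ell s,\qquad \mathbb E\|K'\|_F^2\le1.
$$
*Moreover, $K=KP_Y$, and $K=0$ whenever $\|Y\|>L$.*

The matrix $K^\top K$ plays the role of the curvature. More memory increases its trace budget, but its largest eigenvalue stays capped by the size of the data.

### 3.2 From Isotropic Exposure to Informed Exposure

An algorithm that has learned something about $v$ can aim this matrix. The next lemma bounds what aiming can gain.

**Lemma 3.2 (Isotropic Floor and Anisotropic Excess).** *Let $r\ge2$, $B\succeq0$ and $0<\beta\le r-\|B\|$. Let $v$ have density proportional to $e^{v^\top Bv/2}\rho(v)$ on the unit sphere of $\mathbb R^r$, where $\rho$ is positive and $C^1$. Put $S=\nabla\log\rho(v)$. If $P$ is an orthogonal projection commuting with $B$ and $0\preceq H\preceq\Lambda P$, then*
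$$
\mathbb E[v^\top Hv]\le\frac{2\operatorname{tr}H}{\beta}+\frac{\Lambda}{\beta^2}\,\mathbb E\|PS\|^2.\tag{5}
$$

The first term is the isotropic floor, and memory enters only there. The second term is the excess, and it is proportional to information already acquired. When the resulting coefficients are bounded, information grows at most geometrically.

**Lemma 3.3 (Geometric Accumulation).** *Every output satisfies*
$$
\mathbb E\langle\hat v,v\rangle^2\le\frac2d+\frac{J_N}{d^2}.\tag{6}
$$
*If $\kappa\ge1$ and $\|\psi_\ell\|_{L^2}\le\kappa(\sqrt{\ell s}+\|S_\ell\|_{L^2})$ for every $\ell\le N$, then $J_N\le(3\kappa)^{2N}s$.*

Constant overlap thus requires the Fisher information to climb from order $s$ to order $d^2$. This is the source of the factor $\log(d^2/s)$.

## 4 Why Small Memory Needs a Large Gap: Hidden Common Directions

The first instance consists of $k=\Theta(R)$ random subspaces of dimension about $d/k$, all containing $v$. Each block is a noisy orthogonal basis of one subspace. The common direction accumulates across blocks and creates the spectral gap. Within any one subspace, its exposure is exactly isotropic.

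**Theorem 4.1 (Memory–Gap–Pass Tradeoff).** *There is a universal constant $C$ with the following property. Let $R\ge2$ and $d\ge CR$. For every $p$-pass, $s$-bit algorithm, there is a stream of at most $d$ vectors with $\lambda_1\ge R\lambda_2$ on which*
$$
\mathbb E\langle\hat v,v_1\rangle^2\le\frac1R+R^{CRp}\,\frac{s}{d^2}.
$$
*The entries of the stream can be taken to have $O(\log d)$ bits.*

**Corollary 4.2 (Cost of Any Constant Overlap).** *Fix $\delta\in(0,1)$. Suppose that an algorithm has expected overlap at least $\delta$ on every stream with ratio at least $R\ge2$, and that $d\ge C_\delta R$. Then $s\ge d^2R^{-C_\delta Rp}$. In particular, for fixed $\varepsilon>0$:*

1. *Constant $R$ and $p$ require $s=\Omega(d^2)$.*
2. *One pass with $s\le d^{2-\varepsilon+o(1)}$ requires $R=\Omega(\varepsilon\log d/\log\log d)$.*
3. *Constant $R$ with $s\le d^{2-\varepsilon+o(1)}$ requires $p=\Omega(\varepsilon\log d)$.*

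The first statement settles the constant-ratio case of the question in [2]: storing the covariance matrix is optimal up to word size. Together with [3], the second places the ratio needed for near-linear memory between $\log d/\log\log d$ and $\log^2d$. The proof lets each message depend on the whole earlier transcript, so it also bounds the number of rounds in distributed PCA with $k$ machines.

## 5 From Adversarial to Independent Samples: The Spiked Covariance Model

The mechanism does not need an adversarial order. A fresh block of $m$ independent samples sees only about an $m/d$ fraction of the existing squared score. Keeping the projection in (5) captures this fraction and gives the correct dependence on signal strength.

**Theorem 5.1 (Memory–Sample Tradeoff).** *Fix $\theta,\eta>0$. There are constants $C$ and $d_0$, depending only on $\theta$ and $\eta$, such that the following holds for $d\ge d_0$. Let $v$ be uniform on the sphere and, given $v$, let $x_1,\ldots,x_n$ be independent with law $\mathcal N(0,I+\theta vv^\top)$. Every one-pass, $s$-bit algorithm satisfies*
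$$
\mathbb E\langle\hat v,v\rangle^2\le\frac2d+C\,\frac{s}{d^2}\exp\!\Big((4+\eta)\frac{\theta^2n}{d}\Big).\tag{7}
$$
*Every $p$-pass, $s$-bit algorithm satisfies*
$$
\mathbb E\langle\hat v,v\rangle^2\le\frac2d+\frac{s}{d^2}\exp\!\big(Cp(1+n/d)\big).\tag{8}
$$

With $s\le d^{2-\varepsilon+o(1)}$, the one-pass overlap tends to zero whenever $n\le c\,\varepsilon d\log d/\theta^2$ for a fixed $c<1/4$. Offline PCA has positive limiting overlap once $n/d$ exceeds $1/\theta^2$ [7]. By (8), reusing $O(d)$ samples moves the logarithm into the number of passes.

An independent stream is also randomly ordered. Taking $n=d$ and a large constant $\theta$ shows that Corollary 4.2(1) persists under a uniformly random order (Appendix B.6).

## 6 From Lower Bounds to Algorithms: Randomly Shaped Starts

The initial scale $s/d^2$ is attainable up to logarithmic factors. Let $Q$ have $b$ random columns. The shaped vector $b^{-1}QQ^\top v$ is aligned with $v$ in mean, and its squared norm is inflated by about $d/b$, as in the calibration of [1]. Its overlap is therefore about $b/d$. The algorithm cannot identify this vector, but it can iterate the entire span of $Q$.

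**Proposition 6.1 (Matching Upper Bounds).** *Fix $\varepsilon\in(0,1]$. With $d^{2-\varepsilon}\operatorname{polylog}d$ bits, overlap $1-o(1)$ is attainable with probability $1-o(1)$ in each of these settings.*

1. *For fixed $R\ge2$, it takes $\lceil\varepsilon\log d/(2\log R)\rceil+1$ passes over any stream of $\operatorname{poly}(d)$ vectors with $O(\log d)$-bit entries and ratio at least $R$.*
2. *For fixed $\theta,\eta>0$, it takes one pass over $(1+\eta)\varepsilon d\log d/\theta^2$ samples from the spiked model.*

These algorithms are variants of subspace iteration [16] and the block power method [4], included to certify tightness. At constant ratio the pass complexity is $\Theta(\varepsilon\log d)$. The one-pass sample threshold is determined within a factor of four for every fixed $\theta$ and $\varepsilon$.

## 7 Conclusion

A small memory acts on a hidden direction through a matrix of small trace. Near-isotropic exposure limits what that trace can extract, and any further gain must be proportional to earlier knowledge. This yields quadratic memory at constant spectral ratio and the optimal orders of passes and samples. Two quantitative gaps remain: the one-pass ratio threshold between $\log d/\log\log d$ and $\log^2d$, and the factor of four in the sample threshold.

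## A Related Work and Positioning

**Worst-Case Streaming PCA.** The closest work is Price and Xun [2]. They prove an $\Omega(d^2/R^2)$ bound for mergeable summaries. For general algorithms, their $\Omega(d^2/R^3)$ bound requires overlap $1-O(1/R^2)$. Kacham and Woodruff [3] give a high-accuracy bound for random order. They also exhibit an instance with ratio $\Omega(\log d/\log\log d)$ on which Oja's rule fails for every fixed learning rate. Theorem 4.1 reaches that ratio for arbitrary algorithms and any constant overlap.

**Stochastic and Query Models.** Ben Arous, Gheissari and Jagannath [6] prove a $d\log d$ barrier for online SGD at information exponent two. Simchowitz, El Alaoui and Recht [8] prove logarithmic lower bounds for matrix–vector queries. The plan of showing that information about a planted vector grows at most geometrically comes from their work. A message here may be any function of a block, so the one-step bound needs a different argument.

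**Memory and Communication.** Quadratic memory barriers are known for linear prediction and approximate null vectors [11], and for high-accuracy regression [12]. Dudeja and Hsu [13] prove polynomial tradeoffs for tensor problems. To our knowledge, these results do not give the logarithmic cost of dense matrix PCA. The factorization (1) is standard in distributed estimation [10]. Bounding the Fisher information of a short message follows Barnes, Han and Özgür [9]. Lemma 3.2 uses integration by parts in the spirit of the van Trees inequality [14].

**Randomized Shaping.** The trace-constrained adversary and the split into an isotropic floor and an anisotropic excess have counterparts in [1], which supplies our terminology but does not study streaming or memory. The new steps are to derive such an adversary from a transcript and to bound its excess by the score of the other blocks.

## B Proofs

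The three lemmas are proved first, followed by the lower bounds and the algorithms. We use one random-matrix fact [15]. If $G$ is an $a\times b$ standard Gaussian matrix with $a\ge b$ and $t\ge0$, then each of the events
$$
\|G\|>\sqrt a+\sqrt b+t,\qquad \sigma_{\min}(G)<\sqrt a-\sqrt b-t\tag{9}
$$
has probability at most $e^{-t^2/2}$.

### B.1 Proof of Lemma 3.1

Differentiating the Gaussian density gives $\nabla f_{j,\tau}(y)=\mathbb E[W\mathbf 1\{y+W\in\mathcal A_{j,\tau}\}]$. By (3), it follows that $U=\mathbb E[W\mid Y,T_\ell]$.

Write $f=f_{j,T_\ell}(Y)$. Jensen's inequality gives
$$
e^{\|U\|_F^2}\le\mathbb E[e^{\langle U,W\rangle}\mid Y,T_\ell]\le e^{\|U\|_F^2/2}/f,
$$
so $\|U\|_F^2\le2\log(1/f)$. Also,
$$
\mathbb P(T_\ell=\tau\mid Y_1,\ldots,Y_k)=\prod_i f_{i,\tau}(Y_i)\le f_{j,\tau}(Y_j).
$$
Thus $\mathbb E\log(1/f)$ is at most a conditional entropy of $T_\ell$, which is at most $\ell s\log2$. Hence $\mathbb E\|U\|_F^2\le2\ell s\log2$.

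Define
$$
U_0=\mathbb E\big[W\mathbf 1\{\max(\|Y\|,\|W\|)\le L\}\mid Y,T_\ell\big],\qquad U_1=U-U_0,
$$
and put $K=U_0Y^\top$ and $K'=U_1Y^\top$. By Jensen's inequality and (4), both $\mathbb E\|U_1\|_F^2$ and $\mathbb E\|K'\|_F^2$ are at most one. We have $\|U_0\|\le L$, and $U_0=0$ when $\|Y\|>L$. Therefore $\|K\|\le L^2$ and
$$
\mathbb E\|K\|_F^2\le L^2(4\ell s\log2+2)\le5L^2\ell s.
$$
Finally, $Y^\top=Y^\top P_Y$ gives $K=KP_Y$. ∎

### B.2 Proof of Lemma 3.2

For $G\succeq0$, the function $\phi(v)=v^\top Gv/2$ on the sphere satisfies
$$
\nabla\phi=Gv-(v^\top Gv)v,\qquad \Delta\phi=\operatorname{tr}G-r\,v^\top Gv.
$$
The logarithmic gradient of the density is $Bv-(v^\top Bv)v+S$. Put $D=rI-B\succeq\beta I$. Integration by parts gives
$$
\begin{aligned}
\mathbb E[v^\top GDv]&=\operatorname{tr}G-\mathbb E[(v^\top Gv)(v^\top Bv)]+\mathbb E\langle Gv,S\rangle\\
&\le\operatorname{tr}G+\mathbb E\langle Gv,S\rangle.
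\end{aligned}\tag{10}
$$

Choose
$$
G=\mathcal T(H):=2\beta\int_0^\infty e^{-tD}He^{-tD}\,dt.
$$
Then $GD+DG=2\beta H$ and $\operatorname{tr}G=\beta\operatorname{tr}(HD^{-1})\le\operatorname{tr}H$. Since $P$ commutes with $D$, we also have $0\preceq G\preceq\Lambda\beta D^{-1}P\preceq\Lambda P$.

Substituting $\langle Gv,S\rangle\le\frac\beta2v^\top Gv+\frac1{2\beta}S^\top GS$ into (10) yields
$$
\mathbb E[v^\top Hv]\le\frac{\operatorname{tr}H}{\beta}+\frac{\Lambda}{2\beta^2}\mathbb E\|PS\|^2+\frac12\mathbb E[v^\top\mathcal T(H)v].
$$
The matrix $\mathcal T(H)$ satisfies the same hypotheses as $H$ and has no larger trace, so the inequality can be iterated. After $i$ iterations the remainder is at most $2^{-i}\Lambda$. Summing the geometric series proves (5). ∎

### B.3 Proof of Lemma 3.3

Condition on $T_N$ and apply Lemma 3.2 with $B=0$, $\beta=d$, $P=I$, $H=\hat v\hat v^\top$, and $\rho$ given by (1). Averaging proves (6).

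Let $A_\ell=\sqrt{Ns}+\sum_{i\le\ell}\|\psi_i\|_{L^2}$. The triangle inequality gives $\sqrt{\ell s}+\|S_\ell\|_{L^2}\le A_{\ell-1}$, so $A_\ell\le(1+\kappa)A_{\ell-1}$. Therefore
$$
J_N\le A_N^2\le(2\kappa)^{2N}Ns\le(3\kappa)^{2N}s.\qquad∎
$$

### B.4 Proof of Theorem 4.1

**The instance.** Set $k=\lceil900R\rceil$ and $m=\lfloor d/k\rfloor$. Taking $C$ large ensures that $m\ge2$ and $d/m\le2k$.

Given $v$, draw independent uniform $(m-1)$-dimensional subspaces $V_j'\subset v^\perp$. Let $F_j\in\mathbb R^{d\times m}$ be a uniform orthonormal basis of $\operatorname{span}(v)\oplus V_j'$, and put $Y_j=\sqrt d\,F_j$.

By rotation invariance, the same law of $(v,F_j)$ arises by drawing a uniform frame and then a uniform unit vector in its span. Thus $v$ given $Y_j$ is uniform on the unit sphere of that span.

**The score.** Drop the block and transcript indices. For every skew-symmetric $\Omega$, rotation equivariance gives
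$$
h(e^{t\Omega}v)=\mathbb E[f(e^{t\Omega}Y)\mid v].
$$
In particular, $h$ is smooth. Differentiate at $t=0$ with $\Omega=uv^\top-vu^\top$, where $u\perp v$:
$$
\langle\nabla h(v),u\rangle=\mathbb E\big[u^\top\big(\nabla f(Y)Y^\top-Y\nabla f(Y)^\top\big)v\mid v\big].
$$
A skew-symmetric matrix maps $v$ into $v^\perp$. By (3), conditioning on $T_\ell$ tilts the law of $Y$ given $v$ by $f/h$. Hence
$$
\psi_\ell=\mathbb E[(UY^\top-YU^\top)v\mid v,T_\ell].
$$

By (9) and Cauchy–Schwarz, (4) holds with $L=3\sqrt d$ for large $d$. Lemma 3.1 and Jensen's inequality then give
$$
\|\psi_\ell\|_{L^2}\le\|(K-K^\top)v\|_{L^2}+2,
$$
where $\|K-K^\top\|\le18d$ and $\mathbb E\|K-K^\top\|_F^2\le180\,d\ell s$.

Condition on $(Y,T_\ell)$ and apply Lemma 3.2 inside the span of $Y$. Take $B=0$, $\beta=m$, and $H$ equal to the compression of $(K-K^\top)^\top(K-K^\top)$ to that span. By (3), the score of the tilt is $P_YS_\ell$. Averaging gives
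$$
\mathbb E\|(K-K^\top)v\|^2\le360\frac dm\,\ell s+324\frac{d^2}{m^2}\,\mathbb E\|S_\ell\|^2.
$$
Lemma 3.3 now applies with $\kappa=C_1k$ for a universal $C_1$:
$$
\mathbb E\langle\hat v,v\rangle^2\le\frac2d+(3C_1k)^{2kp}\frac{s}{d^2}.\tag{11}
$$

**The spectrum.** Let $X=[X_1,\ldots,X_k]$, and let $g$ concatenate the unit vectors $F_j^\top v$. Then
$$
X=\sqrt d\,vg^\top+E,\qquad \|g\|=\sqrt k,\qquad E=[\sqrt d\,\Pi F_j+W_j]_{j\le k}.
$$
Realize $V_j'$ as the span of a $(d-1)\times(m-1)$ standard Gaussian matrix $G_j$. By (9), with probability at least $1-(k+2)e^{-d/128}\ge1/2$,
$$
\min_j\sigma_{\min}(G_j)\ge\tfrac12\sqrt d,\qquad \|[G_j]_{j\le k}\|\le3\sqrt d,\qquad \|[W_j]_{j\le k}\|\le3\sqrt d.
$$
Call this event $\mathcal E$. On it,
$$
\sum_j\Pi F_jF_j^\top\Pi=\sum_jP_{G_j}\preceq\frac4d\sum_jG_jG_j^\top\preceq36I.
$$
Hence $\|E\|\le9\sqrt d$. Weyl's inequalities give $\sigma_1(X)\ge21\sqrt{Rd}$ and $\sigma_2(X)\le9\sqrt d$. Since $\sigma_1(X)\|\Pi v_1\|\le\|\Pi X\|\le\|E\|$, we obtain
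$$
\lambda_1\ge5R\lambda_2,\qquad \|\Pi v_1\|^2\le\frac1{5R}.\tag{12}
$$

**The conclusion.** We have $\langle\hat v,v_1\rangle^2\le2\langle\hat v,v\rangle^2+2\|\Pi v_1\|^2$. Therefore (11) and (12) imply
$$
\mathbb E[\langle\hat v,v_1\rangle^2\mid\mathcal E]\le\frac2{5R}+\frac8d+4(3C_1k)^{2kp}\frac s{d^2}\le\frac1R+R^{CRp}\frac s{d^2}.
$$
This holds after averaging over the random tape, so some stream arising on $\mathcal E$ satisfies the claim.

For finite precision, round every entry to a multiple of $d^{-2}$. An algorithm for rounded inputs is also an algorithm for the original inputs, so (11) still holds. Rounding increases $\|E\|$ by at most $1/d$, which preserves (12). All entries are $O(d)$ on $\mathcal E$, so $O(\log d)$ bits suffice. ∎

### B.5 Proof of Corollary 4.2

Apply Theorem 4.1 with $R'=2R/\delta$. The resulting stream has ratio at least $R$, and $1/R'\le\delta/2$. Thus
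$$
s\ge\tfrac\delta2\,d^2(R')^{-CR'p}\ge d^2R^{-C_\delta Rp}.
$$
Equivalently, $C_\delta\,pR\log R\ge\log(d^2/s)$, which gives all three statements. ∎

### B.6 Proof of Theorem 5.1

Constants in this proof may depend on $\theta$ and $\eta$.

**The instance.** Scale the samples by $\sqrt2$. They then satisfy Assumption 2.1, with the columns of $Y_j$ distributed as $\mathcal N(0,I+2\theta vv^\top)$. Define
$$
\gamma=\frac{2\theta}{1+2\theta},\qquad w=1+2(1+\sqrt{2\theta})\sqrt\alpha,\qquad c_\alpha=\frac{\gamma w^2}{1-\gamma w^2}.
$$
As $\alpha\to0$, we have $c_\alpha\to2\theta$. Fix $\alpha\in(0,1)$ such that $\gamma w^2<1$ and $c_\alpha^2\le(4+\eta/3)\theta^2$. Take $m=\lfloor\alpha(d-1)\rfloor$ and $k=\lceil n/m\rceil$, padding the stream with samples that the algorithm ignores.

A block can be written as $Y=G+\sqrt{2\theta}\,vg^\top$, with $G$ and $g$ standard Gaussian. By (9), both $\|Y\|$ and $\|W\|$ are at most $L=w\sqrt d$ except with probability $e^{-\Omega(d)}$. Cauchy–Schwarz gives (4) for large $d$.

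**The score.** The density of $Y$ given $v$ is proportional to
$$
\exp\!\big(-\|Y\|_F^2/2+\gamma\|Y^\top v\|^2/2\big),
$$
with a normalizing constant independent of $v$. Given $v$, the matrix $\Pi Y$ has standard Gaussian columns in $v^\perp$ and is independent of $Y^\top v$. Differentiation followed by Gaussian integration by parts gives
$$
\nabla h(v)=\gamma\,\mathbb E[f(Y)\,\Pi YY^\top v\mid v]=\gamma\,\mathbb E[\Pi\,\nabla f(Y)\,Y^\top v\mid v].
$$
Thus $\psi_\ell=\gamma\,\mathbb E[\Pi UY^\top v\mid v,T_\ell]$, and Lemma 3.1 gives $\|\psi_\ell\|_{L^2}\le\gamma\|Kv\|_{L^2}+1$.

Condition on $(Y,T_\ell)$. If $\|Y\|>L$, then $K=0$. Otherwise, (3) lets us apply Lemma 3.2 with
$$
B=\gamma YY^\top,\qquad \beta=d(1-\gamma w^2),\qquad P=P_Y,\qquad H=K^\top K,\qquad \Lambda=w^4d^2.
$$
After averaging and taking square roots,
$$
\|\psi_\ell\|_{L^2}\le C\sqrt{\ell s}+c_\alpha\|P_YS_\ell\|_{L^2}.\tag{13}
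$$
Dropping the projection and applying Lemma 3.3 proves (8), because $N=kp\le Cp(1+n/d)$.

**One pass.** Now $S_\ell$ is the full score of $T_{\ell-1}$. It is orthogonal to $v$ and is independent of $Y=Y_\ell$ given $v$. Invariance under rotations fixing $v$, together with $\operatorname{tr}P_Y=m$, gives
$$
\mathbb E[\Pi P_Y\Pi\mid v]\preceq\frac m{d-1}\Pi.
$$
Hence $\mathbb E\|P_YS_\ell\|^2\le\alpha J_{\ell-1}$.

The conditional probabilities of the new message sum to one, so $\mathbb E[\psi_\ell\mid v,T_{\ell-1}]=0$. The cross term in (2) therefore vanishes. Squaring (13) and using Young's inequality gives
$$
J_\ell=J_{\ell-1}+\mathbb E\|\psi_\ell\|^2\le aJ_{\ell-1}+C\ell s,\qquad a=1+(4+\eta/2)\theta^2\alpha.
$$
Since $J_0=0$ and $\sum_\ell\ell a^{-\ell}<\infty$, we have $J_k\le Csa^k$. Finally, $\alpha k\le(1+o(1))n/d+\alpha$ as $d\to\infty$. Substitution into (6) proves (7). ∎

**Random order.** Take $n=d$ and $\theta=3600R$. The data matrix is $\sqrt\theta\,vg^\top+G$, with $\|g\|\ge\sqrt d/2$ and $\|G\|\le3\sqrt d$ with probability $1-o(1)$. The spectral argument of B.4 then gives (12). The columns are exchangeable, so permuting them uniformly does not change their law. For fixed $R$ and $p$, inequality (8) bounds the expected overlap with $v_1$ by $2/(5R)+o(1)+O(s/d^2)$. Replacing $R$ by $2R/\delta$ shows that overlap $\delta$ requires $s=\Omega(d^2)$.

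### B.7 Proof of Proposition 6.1

Let $b=\lceil d^{1-\varepsilon}\log^8d\rceil$, and draw $Q\in\{\pm1\}^{d\times b}$ uniformly. For a fixed unit target $v$, put $u_0=b^{-1}QQ^\top v$. Then $\langle u_0,v\rangle$ has mean one and variance at most $2/b$, while $\mathbb E\|u_0\|^2=(d+b-1)/b$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$,
$$
\langle u_0,v\rangle\ge\tfrac12,\qquad \frac{\langle u_0,v\rangle^2}{\|u_0\|^2}\ge\tfrac14d^{-\varepsilon}\log^7d.\tag{14}
$$

**Multiple passes.** Take $v=v_1$ and $t=\lceil\varepsilon\log d/(2\log R)\rceil$. In $t+1$ passes, compute $A^tQ$ and $A^{t+1}Q$ exactly, using $O(\log^2d)$ bits per entry.

Each multiplication by $A$ divides the squared tangent of the angle to $v_1$ by at least $R^2$. By (14), the span of $A^tQ$ contains a vector of overlap $1-o(1)$. Output the unit vector in this span with the largest Rayleigh quotient. That quotient is at least $(1-o(1))\lambda_1$. Since $\lambda_2\le\lambda_1/2$, the overlap is $1-o(1)$.

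**One pass.** Use blocks $X$ of $m=\lfloor\alpha d\rfloor$ samples, with $\alpha$ a small constant, and update
$$
Q\leftarrow Q+\frac\theta d(XX^\top-mI)Q.
$$
Track the image of $u_0$ under these linear maps. Let $u$ be its current normalization and $q=\langle u,v\rangle$. For a fresh block,
$$
(XX^\top-mI)u=m\theta qv+\xi,\qquad \mathbb E\xi=0.
$$
The component of $\xi$ in $\operatorname{span}(u,v)$ has second moment $O(d)$. Its norm is thus at most $\sqrt d\log d$, except with probability $O(\log^{-2}d)$.

Given $X^\top u$, the orthogonal component of $\xi$ is isotropic Gaussian with coordinate variance $\|X^\top u\|^2$. This variance has law $(1+\theta q^2)\chi_m^2$. By Chebyshev's inequality, the component has squared norm $(1+o(1))(1+\theta q^2)md$, with the same failure bound.

Whenever $q\ge d^{-1/2}\log^2d$, the new correlation is therefore positive and satisfies
$$
(q')^2\ge(1-o(1))\frac{(1+\theta^2\alpha)^2q^2}{1+\theta^2\alpha+Cq^2}.
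$$
Choose $\alpha$ so that $\mu:=\exp(\theta^2\alpha/(1+\eta/2))<1+\theta^2\alpha$. For large $d$,
$$
(q')^{-2}\le\mu^{-1}(q^{-2}+C).
$$
Together with (14), this recursion preserves the required lower bound on $q$. After $\lceil\varepsilon\log d/\log\mu\rceil$ blocks, $q$ is bounded below by a positive constant. A union bound gives total failure probability $o(1)$.

Use two further blocks of $\lceil d\sqrt{\log d}\rceil$ samples. By (9), each empirical covariance $\widehat\Sigma$ is within $o(1)$ of $I+\theta vv^\top$ in operator norm, with probability $1-o(1)$. With the first block, multiply $Q$ by $\widehat\Sigma-I$. Its span then contains a vector of overlap $1-o(1)$. With the second, output the top eigenvector of $\widehat\Sigma$ compressed to that span. This vector also has overlap $1-o(1)$.

The sample count is at most $(1+\eta)\varepsilon d\log d/\theta^2$ for large $d$, and the algorithm stores $O(db)$ numbers. The $O(\log d)$ update matrices have bounded norm with probability $1-o(1)$, so rounding errors grow by at most $\operatorname{poly}(d)$. The tracked vector stays bounded away from zero. Storing $O(\log^2d)$ bits per number therefore preserves the conclusion. ∎
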